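\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline X}
\newcommand{\hi}{\overline X}

\begin{document}

\title{Doubly Logarithmic Optimal Length for Signal Amplification
in Clocked Stochastic Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many molecular species are needed to amplify a stream of weak pulses
$K$-fold? We consider reaction networks of any topology, with linear decay
and otherwise arbitrary rates whose total sensitivity is bounded for each
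species. The rates may follow an external clock. For random all-or-none
pulses with fixed period and error tolerance, molecular noise makes the
minimal number of species of order $\log\log K$. The lower bound holds with
or without a clock, and the matching designs use one. The ratio of the two
leading constants tends to $2\ln2$ as pulses become rapid and errors rare.
For graded pulses, reproduced by the rate equations with a worst-case
guarantee, the minimal number is proportional to $\ln K$, and we find it up
to an additive constant.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A cell that detects a few activated receptors must turn them into many
active effector molecules, while remaining ready for the next stimulus.
Kinase cascades spread this task over several tiers. A basic design question
is how the number of tiers depends on the amplification and on the time
resolution that are required.

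Heinrich, Neel and Rapoport~\cite{hnr} studied this question in a model
which, at low levels of activation, reduces to
\begin{equation}\label{eq-chain}
 \frac{dX_i}{dt}=\alpha_iX_{i-1}-\beta_iX_i,\qquad i=1,\ldots,n.
\end{equation}
Here $X_i$ is the amount of active kinase $i$, and $X_0=R$ is the input.
Chaves, Sontag and Dinerstein~\cite{csd} fixed the gain $K$ and a common on
rate $\alpha$. They proved that the sharpest output is obtained with equal
off rates and a length $n$ next to $2\ln K$. The corresponding theory of
electronic amplifiers goes back to Elmore~\cite{elmore}, and gain, bandwidth
and noise in linearized enzyme cascades were analyzed in~\cite{detwiler}.
These results concern linear chains. They leave open how many species
amplification itself requires, when feedback, inhibition and nonlinear
kinetics are all available.

Limits that hold across network architectures are known for other
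quantities. They include the suppression of
fluctuations~\cite{lvp,yan,anderson}, the steepness of steady-state
responses~\cite{owen}, and amplification at equilibrium~\cite{akef}. A doubly
logarithmic bound on the number of states is known for fast population
protocols~\cite{alistarh}, where both the task and the mechanism are
different. We know of no earlier bound relating gain, signaling rate and
number of species for general nonlinear stochastic networks.

In this paper we keep two features of~\eqref{eq-chain}: the coupling between
species is bounded by $\alpha$, and the off rates are free. We allow any
reactions compatible with that bound, and any dependence of the rates on
time. For all-or-none pulses, the optimal length in this class has order
$\log\log K$. The reason is that a reaction running at rate $\alpha N$ can
enlarge differences between about $\sqrt N$ and $N$ molecules. Smaller
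differences are lost in its noise, and larger ones exceed its turnover.
Covering all sizes up to $K$ takes about $\log_2\ln K$ such ranges. The
difficulty is to justify this picture when rates change in time and depend on
the whole state of the network.

Sections~\ref{sec-model} and~\ref{sec-def} describe the networks and the
amplification tasks. Section~\ref{sec-design} proves the main result, through
a general bound on information transfer and an explicit architecture.
Section~\ref{sec-threshold} attains the same order with simple clocked rate
laws. Section~\ref{sec-graded} shows that a single logarithm is the correct
answer for graded signals in the deterministic model.

\section{Networks with bounded sensitivity}
\label{sec-model}

A \emph{network of length $n$} has $n$ species, with counts
$X=(X_1,\ldots,X_n)$ and a fixed initial state. Its output is $X_n$. Its input
is a piecewise continuous signal $R(t)\in[0,1]$, so that a full input
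corresponds to one active receptor.

Each molecule of species $i$ decays at a rate $\beta_i(t)\ge0$. There are also
finitely many reactions $e$. Reaction $e$ changes the state by a nonzero vector
$\nu_e\in\Z^n$, and occurs at a rate $f_e(t,X,R)\ge0$, which vanishes when the
reaction would make a count negative. The rates are defined for all
$x\in\R^n$, and are piecewise continuous and locally bounded in $t$.

\begin{definition}
The network has \emph{sensitivity at most $\alpha$} if there are constants
$\alpha_e\geq0$ such that, for all arguments,
\begin{equation}\label{eq-lip}
 |f_e(t,x,r)-f_e(t,x',r')|\le\alpha_e\max\{\|x-x'\|_\infty,|r-r'|\},
\end{equation}
and
\begin{equation}\label{eq-budget}
 \sum_e|\nu_{e,i}|\,\alpha_e\le\alpha,\qquad i=1,\ldots,n.
\end{equation}
\end{definition}

No bound is placed on copy numbers, on basal rates or on the $\beta_i$. We
refer to the dependence of the rates on $t$ as the \emph{clock}. It is fixed
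in advance, and so carries no information about the signal. Autonomous
networks are a special case.

The \emph{stochastic model} is the Markov jump process with these rates. Since
the rates grow at most linearly, it does not explode and has finite moments.
The \emph{deterministic model} is
\begin{equation}\label{eq-ode}
 \frac{dX_i}{dt}=\sum_e\nu_{e,i}f_e(t,X,R)-\beta_i(t)X_i.
\end{equation}

\begin{example}
The chain~\eqref{eq-chain} has sensitivity at most $\max_i\alpha_i$. The
saturating rates $\alpha_iX_{i-1}(1-X_i/X_{{\rm tot},i})$ of~\cite{hnr}, with
arguments clipped to their physical ranges, give sensitivity at most
$2\max_i\alpha_i$ if the totals increase along the cascade. Linear feedback
and crosstalk terms add their rate constants to the left side
of~\eqref{eq-budget}. Conversions, binding, bursts and regulated deactivation
are allowed whenever~\eqref{eq-lip} and~\eqref{eq-budget} hold.
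\end{example}

\section{Gain, pulse period and optimal length}
\label{sec-def}

A nonlinear network has no transfer function, so we specify its gain and time
resolution by its response to pulse trains. Given a period $\Delta>0$ and
heights $u_1,u_2,\ldots$, let
\[
 R(t)=u_k\qquad\mbox{for }(k-1)\Delta\le t<k\Delta.
\]
The response to pulse $k$ is read at time $t_k=k\Delta+\tau$. The designer may
choose any fixed delay $\tau\ge0$. The period $\Delta$ plays the role of the
signal duration in~\cite{csd}. Fix a tolerance $0<\eps<1/2$.

\begin{definition}\label{def-binary}
A network \emph{relays all-or-none pulses with gain $K$} if, for independent
$u_k$ uniformly distributed on $\{0,1\}$, its stochastic model satisfies
\[
 \limsup_{N\to\infty}\frac1N\sum_{k=1}^N
 \Pr\bigl(|X_n(t_k)-Ku_k|>K/4\bigr)\le\eps .
\]
The least length of such a network with sensitivity at most $\alpha$ is
denoted by $n_*(K)$.
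\end{definition}

\begin{definition}\label{def-graded}
A network \emph{relays graded pulses with gain $K$} if its deterministic model
satisfies $|X_n(t_k)-Ku_k|\le\eps K$ for every $k$ and every sequence of
heights in $[0,1]$. The least length of such a network with sensitivity at
most $\alpha$ is denoted by $n_{\rm gr}(K)$.
\end{definition}

We write $h(p)=-p\log_2p-(1-p)\log_2(1-p)$, and $I(\cdot\,;\cdot)$ for mutual
information. Information is measured in natural units unless bits are
specified. Lipschitz constants always refer to the maximum norm.

\section{Network design optimization}
\label{sec-design}

Our main problem is the following.
\begin{itemize}
\item[(P)] For fixed $\alpha$, $\Delta$ and $\eps$, find how $n_*(K)$ grows
with the gain $K$.
\end{itemize}

\begin{theorem}\label{th-main}
Fix $\alpha,\Delta>0$ and $0<\eps<1/2$. For the networks of
Section~\ref{sec-model}, with a clock allowed, as $K\to\infty$:
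\begin{itemize}
\item[1.] $\displaystyle n_*(K)\ge
 \Bigl(\frac{1-h(\eps)}{2\alpha\Delta}-o(1)\Bigr)\log_2\ln K$;
\item[2.] $\displaystyle n_*(K)\le
 \Bigl(\Bigl\lfloor\frac{\ln2}{\alpha\Delta}\Bigr\rfloor+1+o(1)\Bigr)
 \log_2\ln K$.
\end{itemize}
\end{theorem}

Thus $n_*(K)$ has order $\log\log K$. The ratio of the two constants tends to
$2\ln2<1.39$ as $\eps\to0$ and $\alpha\Delta\to0$. Part~1 says in particular
that no fixed number of species can sustain a given pulse rate at all gains,
even with unlimited delay and unlimited copy numbers. The obstruction is
molecular noise: without it, a bounded number of species is enough
(Remark~\ref{rm-noisefree}).

Part~1 follows from a statement that does not depend on how signals are
encoded. A random input will mean one that is drawn before the network is run.

\begin{theorem}\label{th-info}
Let $K$ be sufficiently large. Take the stochastic model of any network of
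length $n$ and sensitivity at most $\alpha$, with any random input
$R:[0,T]\to[0,1]$. One can construct, jointly with $R$ and $X$, a random
record $Z$ such that:
\begin{itemize}
\item[1.] $Z$ determines every $X_i(t)$, $0\le t\le T$, with error less than
$K/4$;
\item[2.] $\displaystyle I(R;Z)\le(2+o(1))\,\frac{n\alpha T}{\log_2\ln K}$ bits.
\end{itemize}
The term $o(1)$ depends only on $K$.
\end{theorem}

We divide (P) into two problems:
\begin{itemize}
\item[(P1)] bound the information that a network can make visible at the scale
of $K$ molecules;
\item[(P2)] build a network whose stages each nearly square the size of the
signal.
\end{itemize}

\subsection{Solving (P1): proof of Theorem~\ref{th-info} and of part 1 of
Theorem~\ref{th-main}}

We build an observer who keeps the state inside a box of side $W$, and we
count what the observer learns. Enclosing and repeatedly subdividing an
uncertain state is a standard device in interval estimation and in estimation
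with limited data rate~\cite{gouze,wong,liberzon}. Treating reaction events as
a Poisson channel follows~\cite{lvp}. The additional step here is to treat each
reaction in one of three ways, according to its current rate, and then to
average over $W$.

Put
\[
 \Lambda=\ln\ln K,\qquad \eta=\Lambda^{-1/2},\qquad q=\Lambda^{-2}.
\]
Fix $W\in[\ln K,K/2]$, and let $v=\eta W$ and $w=(1-2\eta)W$.

\paragraph{The enclosure.}
For each species the observer knows integers $\lo_i\le\hi_i$ and $\bar c_i$.
There is also a hidden integer $c_i$. Initially $\lo=\hi=X(0)$ and
$c_i=\bar c_i=0$. Between events we maintain
\begin{gather}
 {\rm dist}\bigl(X_i,[\lo_i,\hi_i]\bigr)\le c_i\le\bar c_i,\label{eq-inv1}\\
 \bar c_i<v,\qquad \hi_i-\lo_i<w.\label{eq-inv2}
\end{gather}
Hence $X$ lies in the known box $\prod_i[\lo_i-\bar c_i,\hi_i+\bar c_i]$, whose
sides are shorter than $W$. The center of this box provides the estimate in
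part~1 of Theorem~\ref{th-info}.

For $\alpha_e>0$, let $a_e=f_e(t,X,R)/\alpha_e$. Let $a_e^-$ and $a_e^+$ be the
minimum and maximum of $f_e(t,x,r)/\alpha_e$ for $x$ in the box and
$r\in[0,1]$. These two numbers are known to the observer, and
by~\eqref{eq-lip},
\[
 a_e^-\le a_e\le a_e^+\le a_e^-+W.
\]
Call $e$ \emph{slow} if $a_e^-<W$, \emph{intermediate} if $W\le a_e^-<W^2$, and
\emph{fast} otherwise. In these three cases we have, respectively,
\begin{equation}\label{eq-modes}
 a_e\le a_e^+\le2W,\qquad W\le a_e\le2W^2,\qquad W^2\le a_e\le2a_e^- .
\end{equation}
A reaction with $\alpha_e=0$ is always treated as fast. Its rate is known, so
it contributes nothing to the information bounds below.

\paragraph{The events.}
We generate the network and the enclosure together. A \emph{joint move} of $e$
adds $\nu_e$ to each of $X$, $\lo$ and $\hi$.
\begin{itemize}
\item A fast reaction makes joint moves at its true rate $f_e$.
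\item An intermediate reaction makes joint moves at rate $\alpha_ea_e^-$. It
also makes \emph{trials} at rate $\alpha_e(a_e^+-a_e^-)$. At a trial, each
$[\lo_i,\hi_i]$ is replaced by the smallest interval containing it and its
translate by $\nu_{e,i}$. With probability $(a_e-a_e^-)/(a_e^+-a_e^-)$ the
trial succeeds, and $\nu_e$ is added to $X$.
\item A slow reaction makes trials at rate $\alpha_ea_e^+$. At a trial, each
$\bar c_i$ increases by $|\nu_{e,i}|$. With probability $a_e/a_e^+$ the trial
succeeds, $\nu_e$ is added to $X$, and each $c_i$ increases by $|\nu_{e,i}|$.
\item For the decay of species $i$, marks $\theta>0$ arrive as a Poisson process
with intensity $\beta_i(t)\,dt\,d\theta$. Each of $X_i,\lo_i,\hi_i$ that is at
least $\theta$ decreases by one.
\end{itemize}
In every case $X$ undergoes reaction $e$ at rate $f_e$, and decay at rate
$\beta_iX_i$. So $(R,X)$ has the correct law, which does not depend on $W$.

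Joint moves and trials preserve~\eqref{eq-inv1}. A decay event preserves the
weak order of the three integers and does not increase the distance between
any two of them. It therefore preserves~\eqref{eq-inv1}
and~\eqref{eq-inv2}.

After a trial, the observer restores~\eqref{eq-inv2} by asking questions about
each species.
\begin{itemize}
\item[(a)] While $\bar c_i\ge v$, put $d=\lfloor\bar c_i/2\rfloor+1$ and ask
whether $c_i\ge d$. If not, replace $\bar c_i$ by $d-1$. If so, subtract $d$
from $c_i$ and $\bar c_i$, and extend $[\lo_i,\hi_i]$ by $d$ at both ends.
\item[(b)] Then, while $\hi_i-\lo_i\ge w$, split the integers in
$[\lo_i,\hi_i]$ into two intervals as equal as possible. Ask which is nearer to
$X_i$, and keep that one.
\end{itemize}
Both operations preserve~\eqref{eq-inv1}.

The record $Z$ lists the times and kinds of all joint moves and trials, all
changes of $\lo$ and $\hi$ due to decay, and all answers. It does not list the
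outcomes of trials or the decays of $X$. The record determines the box at all
times.

\paragraph{The information in the record.}
Except for fast reactions, every kind of recorded event occurs at a rate known
to the observer. Apply Lemma~\ref{lm-info} of Appendix~\ref{app-dict}, with
reference rate $\alpha_ea_e^-$ for a fast reaction and the true rates for
other events. Give reference probability $q$ to ``yes'' and $1-q$ to ``no''
in~(a), and $1/2$ to each answer in~(b). By~\eqref{eq-modes}, a fast reaction
costs at most
\[
 \alpha_e\frac{(a_e-a_e^-)^2}{a_e^-}\le\alpha_e\frac{2W^2}{a_e}
\]
per unit time. Let $N_a$ and $N_b$ count the questions of each type up to time
$T$, and let $N_{\rm yes}$ count the positive answers in~(a). We obtain
\begin{equation}\label{eq-cost}
\begin{split}
 I(R;Z)\le{}&\sum_e\alpha_e\,\E\int_0^T\frac{2W^2}{a_e}\one_{\{a_e\ge W^2\}}\,dt\\
 &+\E N_a\ln\frac1{1-q}+\E N_{\rm yes}\ln\frac1q+\E N_b\ln2 .
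\end{split}
\end{equation}

To count questions, give each trial of $e$ the weight $\|\nu_e\|_1$. Let $S$,
$S'$ and $S''$ be the total weights of the slow trials, the successful slow
trials and the intermediate trials. Every question~(a) lowers some $\bar c_i$
by at least $v/2$. Every positive answer lowers some $c_i$ by $d\ge v/2$, and
these numbers $d$ sum to at most $S'$. The widths $\hi_i-\lo_i$ thus increase
by at most $S''+2S'$ in total, while every question~(b) lowers one of them by
at least $w/2$. Therefore
\[
 N_a\le\frac{2S}v,\qquad N_{\rm yes}\le\frac{2S'}v,\qquad
 N_b\le\frac{2(S''+2S')}w .
\]
Put $\kappa_e=\alpha_e\|\nu_e\|_1$. Then $\alpha_e\le\kappa_e$, and
$\sum_e\kappa_e\le n\alpha$ by~\eqref{eq-budget}. By~\eqref{eq-modes}, reaction
$e$ adds to $S$, $S'$ and $S''$ at mean rates at most
\[
 2\kappa_eW,\qquad \kappa_ea_e\one_{\{a_e\le2W\}},\qquad
 \kappa_eW\one_{\{W\le a_e\le2W^2\}}.
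\]
Substitution in~\eqref{eq-cost} gives
\begin{equation}\label{eq-scale}
 I(R;Z)\le\sum_e\kappa_e\,\E\int_0^T\Phi_W(a_e(t))\,dt,
\end{equation}
where
\begin{equation}\label{eq-Phi}
\begin{split}
 \Phi_W(a)={}&\frac{2\ln2}{1-2\eta}\,\one_{\{W\le a\le2W^2\}}
 +\Bigl(\frac2\eta\ln\frac1q+\frac{4\ln2}{1-2\eta}\Bigr)\frac aW\,\one_{\{a\le2W\}}\\
 &+\frac{2W^2}a\,\one_{\{a\ge W^2\}}+\frac4\eta\ln\frac1{1-q}.
\end{split}
\end{equation}

\paragraph{The choice of resolution.}
Lemma~\ref{lm-average} of Appendix~\ref{app-average} shows that, uniformly in
$a\ge0$,
\[
 \int_{\ln K}^{K/2}\Phi_W(a)\,\frac{dW}{W\ln W}\le2(\ln2)^2+o(1).
\]
The measure $dW/(W\ln W)$ has total mass $(1-o(1))\Lambda$ on this interval,
and the law of $a_e(t)$ does not depend on $W$. So for some $W$ the right side
of~\eqref{eq-scale} is at most $(2(\ln2)^2+o(1))\,n\alpha T/\Lambda$. Dividing
by $\ln2$ converts this to bits and proves Theorem~\ref{th-info}.

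Now suppose that the network relays all-or-none pulses with gain $K$, and take
$T=N\Delta+\tau$. Estimate $u_k$ by comparing the observer's estimate of
$X_n(t_k)$ with $K/2$. The result is correct whenever
$|X_n(t_k)-Ku_k|\le K/4$. Hence the average error probability $p_N$ over
$k\le N$ satisfies $\limsup p_N\le\eps$. Fano's inequality~\eqref{eq-fano}
gives
\[
 N(1-h(p_N))\le(2+o(1))\,\frac{n\alpha(N\Delta+\tau)}{\log_2\ln K}.
\]
Dividing by $N$ and letting $N\to\infty$ proves part~1 of
Theorem~\ref{th-main}. \qed

\subsection{Solving (P2): proof of part 2 of Theorem~\ref{th-main}}
\label{ssc-P2}

Rescale time so that $\alpha=1$; then $\Delta$ stands for $\alpha\Delta$. All
counts start at zero. Each species has one reaction, which adds one molecule
at a $1$-Lipschitz rate $f_i$. The clock selects among four operations.
\begin{itemize}
\item \emph{Hold:} $f_i=\beta_i=0$.
\item \emph{Write $\psi$ for time $\theta$:} $\beta_i=0$ and $f_i=\psi$, a
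nonnegative $1$-Lipschitz function of held species or of the current pulse.
This adds a Poisson number of molecules with mean $\theta\psi$.
\item \emph{Grow:} $\beta_i=0$ and $f_i=X_i$.
\item \emph{Clear:} $f_i=0$ and $\beta_i$ is large.
\end{itemize}
We analyze the ideal process in which each clearing ends with count zero. This
is enough. No rate will depend on a species while it is being cleared, and
expected counts are finite. So the off rate in the $k$th clearing can be
chosen to leave a survivor with probability at most $\eps2^{-k-1}$. The actual
and ideal processes can then be coupled to agree forever, outside an event of
probability $\eps/2$.

The main species, called \emph{registers}, are updated in cycles. They carry
\emph{words} of $b$ bits, viewed as integers in $\{0,\ldots,M-1\}$ with
$M=2^b$. We say that a count $x$ \emph{shows the word $d$ at scale $s$} if
\[
 d-\tfrac18\le x/s\le d+\tfrac58 .
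\]
The next three lemmas are proved in Appendix~\ref{app-ops}.

\begin{lemma}\label{lm-cycle}
Let $G\ge1$. Assign to each register a \emph{target} $\Psi\ge0$, which is a
$G$-Lipschitz function of the current registers and of species held during the
update. With one helper species per register, all registers can be updated in
time $4+\ln G$, so that each new count has conditional mean $\Psi$ and
conditional variance at most $3G\Psi$.

Suppose that the registers form chains of length $J$, and that each target
involves no registers other than its own and its predecessor. Then
$2\lceil J/g\rceil$ helpers per chain and time $4g+\ln G$ suffice, for any
integer $g\ge1$.
\end{lemma}

\begin{lemma}\label{lm-comp}
Let $X$ be a random count and $0<y\le s/4$. There is a piecewise linear
function $D:\R\to[0,M-1]$, with at most $2M-1$ pieces, such that $yD$ is
$1$-Lipschitz, $D(x)=d$ whenever $x$ shows $d$ at scale $s$, and
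$\Pr(D(X)\notin\Z)\le8y/s$.
\end{lemma}

We call $D$ a \emph{comparator of weight $y$}. A continuous device cannot
exclude undecided outputs altogether~\cite{marino}. The last property makes
them rare even when an earlier stage has failed. Comparators are chosen cycle
by cycle, from the law of the state at the start of the cycle. This law is
fixed by the earlier choices, so the resulting clock does not depend on the
realized pulses.

\begin{lemma}\label{lm-io}
Let cycles have length $mb\Delta\ge1$, and group the pulses arriving in each
cycle into $m$ words.
\begin{itemize}
\item[1.] Given $\eps'>0$ and any sufficiently large $s_0$, finitely many
species suffice to place each word, after a fixed number of cycles, in a
buffer that is held for one cycle. The buffer shows the word at scale $s_0$,
except with probability $\eps'$.
\item[2.] Suppose that $m$ species, with comparators of weight
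$y\ge4K/\Delta$, are held during the first time unit of each cycle. With $3m+1$
further species, the bits of the comparator values can be output in order
during the next cycle, at spacing $\Delta$. If a comparator value is an
integer, each of its bits $u$ yields an output within $K/4$ of $Ku$, except
with probability $16M/y+16/K$.
\end{itemize}
\end{lemma}

\paragraph{Parameters.}
Let $m=\lfloor\ln2/\Delta\rfloor+1$. Fix $0<\delta<1/2$ and an integer $g\geq1$.
Put $B=2M$ and $G=2B+1$. Since $m\Delta>\ln2$, we can choose $b$ so large that
\[
 mb\Delta\ge1+4g+\ln G .
\]
A cycle then has room for one time unit of holding followed by an update. We
use $m$ chains of $J$ registers, and each chain receives one word per cycle.
In a given chain, write $X_0$ for the current input buffer and
$X_1,\ldots,X_J$ for the registers. For a large constant $y_1$, set
$s_0=y_1^2$ and
\[
 y_{j+1}=y_j^{\,2-2\delta},\qquad
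 L_j=\lfloor(1-\delta)\log_By_j\rfloor,\qquad s_j=y_jB^{L_j-1}.
\]
Then, for $j\ge1$,
\begin{equation}\label{eq-levels}
 Bs_j\le y_j^{\,2-\delta},\qquad y_j/s_{j-1}\le B^2y_j^{-\delta/2}.
\end{equation}
Let $D_{j-1}$ be a comparator of weight $y_j$ for $X_{j-1}$ at scale $s_{j-1}$.

\paragraph{One register.}
Register $j$ stores $L_j$ words as digits of its count. Its \emph{code points}
are the numbers
\[
 z=y_j\sum_{k=0}^{L_j-1}d_kB^k,\qquad d_k\in\{0,\ldots,M-1\}.
\]
Write $z=s_jd+z'$, where $d$ is the leading word. Since $B=2M$, we have
$0\le z'<s_j/2$. Thus any count within $y_j/8$ of $z$ shows $d$ at scale $s_j$.

The map $z\mapsto z'$ is $1$-Lipschitz on code points. Indeed, it is a
translation on points with the same leading word, and points with different
leading words are more than $s_j/2$ apart. Define $P_j(x)=Bz'$ when
$|x-z|\le y_j/8$. Interpolate linearly between these intervals, and extend by
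constants at both ends. Distinct code points are at least $y_j$ apart, so
$P_j$ is $2B$-Lipschitz. The target of register $j$ is the $G$-Lipschitz
function
\begin{equation}\label{eq-target}
 \Psi_j=P_j(X_j)+y_jD_{j-1}(X_{j-1}).
\end{equation}
It rounds off the noise, drops the leading word, shifts the other words and
appends a new one.

To prevent errors from persisting, divide the cycles of register $j$ into
\emph{frames} of $L_j^2$ cycles. In the first cycle of each frame, omit the term
$P_j$ from~\eqref{eq-target}. Call a frame \emph{good} if, in each of its
cycles, the comparator value is an integer and the new count is within $y_j/8$
of its target.

Until one of these conditions fails, every target is a code point, and hence
at most $Bs_j$. By Lemmas~\ref{lm-cycle} and~\ref{lm-comp}, Chebyshev's
inequality and~\eqref{eq-levels}, the first failure occurs in a given cycle
with probability at most
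\[
 \frac{8y_j}{s_{j-1}}+\frac{192\,GBs_j}{y_j^2}\le Cy_j^{-\delta/2},
\]
where $C$ depends only on $b$. This estimate does not require earlier registers
to be correct.

In a good frame, the word read in cycle $c$ is shown by $X_j$ at the start of
cycle $c+L_j$, provided that cycle $c+L_j-1$ belongs to the same frame. This
proviso excludes a fraction at most $1/L_j$ of the cycles.

\paragraph{The whole network.}
By the union bound, the long-run average probability that a word shown by the
input buffer is not shown by $X_J$, exactly $L_1+\cdots+L_J$ cycles later, is
at most
\[
 \sum_{j\ge1}\Bigl(\frac1{L_j}+CL_j^2y_j^{-\delta/2}\Bigr).
\]
Since $\ln y_j=(2-2\delta)^{j-1}\ln y_1$, this sum tends to zero as
$y_1\to\infty$. Choose $y_1$, independently of $K$, so that the sum and the
input error in Lemma~\ref{lm-io} are each below $\eps/8$.

Let $J$ be the least positive integer with $y_{J+1}\ge4K/\Delta$, and apply
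part~2 of Lemma~\ref{lm-io} to the comparators $D_J$. For large $K$ the output
error is below $\eps/8$. With the allowance for clearing, the total error is
below $\eps$. Finally,
\[
 n\le m\bigl(J+2\lceil J/g\rceil\bigr)+O(1),\qquad
 J=\frac{\ln\ln K}{\ln(2-2\delta)}+O(1).
\]
Let $K\to\infty$, and then $\delta\to0$ and $g\to\infty$. This gives
$\limsup n_*(K)/\log_2\ln K\le m$. \qed

\begin{remark}\label{rm-noisefree}
In the deterministic model, a bounded number of species can reproduce every
all-or-none pulse to within $K/4$, at any gain. Each operation now produces its
mean value, apart from clearing residues that can be made arbitrarily small. A
sensor in the proof of Lemma~\ref{lm-io} holds $\Delta u_k$, so the input
buffer can be written with a linear function of the sensors. Take $J=1$,
$y_1=1$, $s_0=4$ and $y_2=4K/\Delta$, use no frames, and choose $L_1$ so large
that $s_1\ge4y_2$. In the stochastic model, noise is what prevents this choice
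of $L_1$.
\end{remark}

\section{Networks with threshold kinetics}
\label{sec-threshold}

The rounding functions $P_j$ have very many linear pieces. They serve to obtain
a good constant, but the double logarithm does not depend on them.

\begin{theorem}\label{th-threshold}
Fix $\alpha,\Delta>0$ and $0<\eps<1/2$. For large $K$, all-or-none pulses can be
relayed with gain $K$ by a clocked network with sensitivity at most $\alpha$
and length at most
\[
 14\Bigl\lceil\frac8{\alpha\Delta}\Bigr\rceil\log_2\ln K+O(1),
\]
in which every reaction rate is, at each time, piecewise linear with a number
of arguments and pieces bounded independently of $K$.
\end{theorem}

\begin{proof}
Again set $\alpha=1$. Take $b=1$, $G=10$ and $m=\lceil8/\Delta\rceil$. The cycle
length $m\Delta$ exceeds $5+\ln G$, so the first part of Lemma~\ref{lm-cycle}
applies after one time unit of holding. We use $m$ lines of $J$ stages. For a
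large integer $L_0$, put
\[
 L_j=2^jL_0,\qquad y_j=4^{3L_j},\qquad s_j=4^{8L_j}.
\]

Consider stage $j$, and write $L=L_j$ and $s=s_j$. In each cycle it receives a
value $D$ from a comparator of weight $y_j$. This comparator is applied at
scale $s_{j-1}$ to the register being read in stage $j-1$, or to the input
buffer if $j=1$. (We take $D=0$ until such a register or buffer is available.)
The value fails to be a bit with probability at most
$8y_j/s_{j-1}=8\cdot4^{-L}$.

The stage has seven registers, which take successive blocks of $L$ bits in
rotation. A register with count $X$ treats its block in $7L$ cycles.
\begin{itemize}
\item[1.] \emph{Load,} for $L$ cycles. In cycle $k=0,\ldots,L-1$, the target is
$X+4^{3L-k}D$, with $X$ omitted when $k=0$.
\item[2.] \emph{Amplify,} for $5L$ cycles. The target is $4X$.
\item[3.] \emph{Read,} for $L$ cycles. The target is $P(X)$, where $P(x)=4x$
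on $[0,5s/8]$, $P(x)=4\max\{x-s,0\}$ on $[7s/8,\infty)$, and $P$ is linear in
between.
\end{itemize}
All these targets are $10$-Lipschitz.

Suppose that the loaded values are bits. Let $z$ be the content that the
register would have without noise. Let $\omega$ be the current weight of the
last bit: it equals $4^{2L+1}$ throughout loading, and is multiplied by $4$ in
each later cycle. Then $z\le4^L\omega/3$. At the start of reading cycle $k$ we
have $\omega\le s$ and $z\in[sd_k,sd_k+s/3]$, where $d_k$ is the bit loaded in
cycle $k$. So if $|X-z|\le\omega/8$, then $X$ shows $d_k$ at scale $s$, and
$|P(X)-P(z)|\le4|X-z|$.

It follows by induction that $|X-z|\le\omega/8$ throughout the block, provided
that every new count is within $\omega/(56L)$ of its target. Until this fails,
targets are at most $4^L\omega$. By Chebyshev's inequality, a first failure in
a given cycle has probability at most
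\[
 30\cdot4^L\omega\,(56L/\omega)^2=O(L^24^{-L}).
\]
Thus, except with probability $O(L^34^{-L})$, every value loaded in the block
is a bit and is shown at scale $s$ exactly $6L$ cycles later.

The sum of these probabilities over all stages tends to zero as
$L_0\to\infty$. Input, output and clearing are handled as in
Section~\ref{ssc-P2}. The condition $y_{J+1}\ge4K/\Delta$ is met with
$J=\log_2\ln K+O(1)$. Each stage uses seven registers and seven helpers. All
rates, including those in Appendix~\ref{app-ops}, have the stated form.
\end{proof}

\section{Graded signals}
\label{sec-graded}

The preceding designs store many pulses in one species. For graded pulses and a
worst-case guarantee, continuity rules this out.

\begin{theorem}\label{th-graded}
Fix $\alpha,\Delta>0$ and $0<\eps<1/2$. With a clock allowed, and for $K\geq1$,
\[
 \frac{\ln((1-2\eps)K)}{\alpha\Delta}<n_{\rm gr}(K)\le
 \frac{\ln K}{\alpha\Delta}+O(1).
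\]
The upper bound is attained by a linear network with periodic, nonnegative
rate constants.
\end{theorem}

\begin{proof}
We use the Borsuk--Ulam theorem, as in the theory of nonlinear
widths~\cite{devore}: a continuous map from the $n$-sphere to $\R^n$ takes the
same value at some pair of antipodal points.

Let $(u_1,\ldots,u_{n+1})$ range over the boundary of $[0,1]^{n+1}$, and let all
later pulses be zero. The state $X(t_1)$ depends continuously on these heights.
So there are two trains, with $u_k'=1-u_k$ for $k\le n+1$, whose trajectories
satisfy $X(t_1)=X'(t_1)$. Moreover $|u_k-u_k'|=1$ for some $k\le n+1$. Since
$\beta_i\ge0$, variation of constants in~\eqref{eq-ode} gives
\[
 \|X(t)-X'(t)\|_\infty\le
 \alpha\int_{t_1}^t\bigl(1+\|X(s)-X'(s)\|_\infty\bigr)\,ds .
\]
As $t_k-t_1\le n\Delta$, Gronwall's inequality yields
\[
 (1-2\eps)K\le|X_n(t_k)-X_n'(t_k)|\le e^{\alpha n\Delta}-1 .
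\]
This proves the lower bound.

For the upper bound we interleave periodically quenched amplifiers, following
Armstrong's superregenerative principle~\cite{armstrong}. Let $m\ge3$ be the
least integer with $(\alpha\Delta)^2e^{\alpha(m-3)\Delta}\ge2K$. Use $m$ species
in rotation. Each is produced at rate $\alpha R$ during its pulse, grows at
rate $\alpha X$ for time $(m-3)\Delta$, is held for time $\Delta$, and is
cleared for time $\Delta$.

One more species is the output. In each period it is cleared for time
$\Delta/2$, and then produced for time $\Delta/2$ at rate $cX$, where $X$ is the
species being held. With perfect clearing its reading is
$\frac12c\,\alpha\Delta^2e^{\alpha(m-3)\Delta}u_k$. This equals $Ku_k$ for a
suitable $c\le\alpha$. With finite off rates, the residues are bounded by a
geometric series that tends to zero as the off rates increase, uniformly in the
input. Hence $n_{\rm gr}(K)\le m+1$.
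\end{proof}

\section{Conclusions}

For clocked networks of bounded sensitivity and a fixed pulse period, the
number of species needed for gain $K$ depends on what must be transmitted.
Graded pulses with a deterministic worst-case guarantee need
$\ln K/(\alpha\Delta)+O(1)$ species. Thus logarithmic length, found for linear
chains in~\cite{csd}, is unavoidable for that task in any topology. All-or-none
pulses need only a bounded number of species in the absence of noise. With
molecular noise they need a number of order $\log\log K$.

The lower bounds apply to all networks satisfying~\eqref{eq-lip}
and~\eqref{eq-budget}. The constructions show that their orders cannot be
improved in this class. They use an external clock, precisely tuned rates and
large additive constants, and are not proposed as models of particular
pathways.

Two questions remain. For rapid pulses and rare errors, we have placed the
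coefficient of $(\log_2\ln K)/(\alpha\Delta)$ between $1/2$ and $\ln2$, without
determining it. We have also not shown that autonomous networks attain the
doubly logarithmic order.

\appendix

\section{Properties of the function $\Phi_W(a)$}
\label{app-average}

\begin{lemma}\label{lm-average}
Let $\Lambda=\ln\ln K$, $\eta=\Lambda^{-1/2}$ and $q=\Lambda^{-2}$. As
$K\to\infty$, uniformly in $a\ge0$,
\[
 \int_{\ln K}^{K/2}\Phi_W(a)\,\frac{dW}{W\ln W}
 \le2(\ln2)^2+O(\Lambda^{-1/2}\ln\Lambda).
\]
\end{lemma}

\begin{proof}
We take the four terms of~\eqref{eq-Phi} in order, using $\ln W\ge\Lambda$. Put
$W_*=\max\{\ln K,\sqrt{a/2}\}$. The first term vanishes outside
$[W_*,2W_*^2]$, and this interval has measure
\[
 \ln\frac{\ln(2W_*^2)}{\ln W_*}\le\ln(2+1/\Lambda).
\]
It therefore contributes at most $2(\ln2)^2+O(\eta)$.

The coefficient of the second term is $O(\Lambda^{1/2}\ln\Lambda)$. This term
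vanishes if $a=0$. Otherwise its remaining factor has integral at most
$\Lambda^{-1}\int_{a/2}^\infty aW^{-2}\,dW=2/\Lambda$.

The third term also vanishes if $a=0$, and otherwise contributes at most
$\Lambda^{-1}\int_0^{\sqrt a}(2W/a)\,dW=1/\Lambda$. The fourth is
$O(\Lambda^{-3/2})$, and the total measure is at most $\Lambda$.
\end{proof}

\section{Updates, comparators, input and output}
\label{app-ops}

\begin{proof}[Proof of Lemma~\ref{lm-cycle}]
Perform four steps of unit duration, holding every species not mentioned. Clear
the helpers. Write $\Psi/G$ into each helper. Clear the registers. Write the
count of each helper into its register. After these two Poisson samplings, a
register has mean $\Psi/G$ and variance $2\Psi/G$.

Now let all registers grow for time $\ln G$. A linear pure birth process started
from $x$ then has mean $Gx$ and variance $G(G-1)x$. So the final count has mean
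$\Psi$ and variance $2G\Psi+(G-1)\Psi\le3G\Psi$.

For a chain, form groups of at most $g$ consecutive registers, each with two
helpers, and treat the groups in parallel. First store $\Psi/G$ for the lowest
register of each group in one helper. Next use the other helper to carry out
the four steps for the remaining registers, in descending order. Then clear the
lowest register and write the first helper into it. Every target is evaluated
on old counts, and at most $4g$ time units are used. The growth step is as
before.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-comp}]
For an integer $0\le i<\lfloor s/(4y)\rfloor$, let $D$ rise linearly from $d-1$
to $d$ on the interval
\[
 s(d-\tfrac38)+[\,iy,(i+1)y\,],\qquad d=1,\ldots,M-1,
\]
and be locally constant elsewhere. The first two properties hold for every $i$.
The events $\{D(X)\notin\Z\}$ for different $i$ are disjoint. One of them
therefore has probability at most $1/\lfloor s/(4y)\rfloor\le8y/s$.
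\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-io}]
For part~1, assign $k_0$ cleared sensor species to each pulse. Write $R$ into
them during the pulse, and then hold them. The $1$-Lipschitz function
$\min\{1,\mbox{largest sensor count}\}$ equals $u_k$, except with probability at
most $e^{-k_0\Delta}$. The word $d$ formed from $b$ such values is an
$M$-Lipschitz function of the sensors.

Write $d/M$ into a cleared buffer for time $Ms_0$. Its count is Poisson with
mean $s_0d$, so it shows the correct word except with probability
$be^{-k_0\Delta}+64M/s_0$. This is at most $\eps'$ for large $k_0$ and $s_0$.
Hold the buffer through the next full cycle, and then clear it and its sensors.
Each word occupies a fixed number of species for a bounded time, so finitely
many species suffice in rotation. Nothing here depends on $K$.

For part~2, write each $yD(X)$ into a cleared buffer for one time unit. If
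$D(X)=d$ is an integer, the buffer is within $y/4$ of $yd$ except with
probability $16M/y$. Hold it through the next cycle and clear it in the cycle
after that. This uses $3m$ buffers.

For each bit position, let $\chi$ equal that bit of $d$ on
$[yd-y/4,yd+y/4]$, for every word $d$. Interpolate linearly and extend by
constants. Then $(2K/\Delta)\chi$ has Lipschitz constant at most
$4K/(\Delta y)\le1$. In the period assigned to the bit, clear the output species
for time $\Delta/2$, and write $(2K/\Delta)\chi$ of the buffer count for time
$\Delta/2$. For a correct buffer, the output is Poisson with mean $Ku$. It is
within $K/4$ of its mean except with probability $16/K$.
\end{proof}

\section{Dictionary: point processes and information}
\label{app-dict}

\subsubsection*{Information carried by events}

Let $Z$ be a point process on $[0,T]$ with finitely many marks $z$. Suppose that
it has intensities $\lambda_z(t)$, with $\E\int_0^T\lambda_z^2\,dt<\infty$,
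relative to a filtration in which the entire input $R$ is known at time zero.
Let $\lambda_z^R$ be the intensity given $R$ and the past of $Z$, and let
$\hat\lambda_z$ be the intensity given only the past of $Z$. Both are conditional
expectations of $\lambda_z$. Put
\[
 \varphi(\lambda,\mu)=\lambda\ln(\lambda/\mu)-\lambda+\mu,
 \qquad\mbox{so that}\qquad
 0\le\varphi(\lambda,\mu)\le(\lambda-\mu)^2/\mu .
\]
The likelihood ratio formula for point processes gives the standard identity
\[
 I(R;Z)=\E\int_0^T\sum_z\varphi(\lambda_z^R,\hat\lambda_z)\,dt ;
\]
see~\cite[Chapter~VI]{bremaud} and~\cite[Chapter~19]{liptser}.

\begin{lemma}\label{lm-info}
For any reference rates $\mu_z(t)\ge0$ that are predictable from the past of $Z$,
\[
 I(R;Z)\le\E\int_0^T\sum_z\varphi(\lambda_z,\mu_z)\,dt .
\]
Suppose that a group of marks has a total intensity $\rho$ predictable from $Z$,
and that $\mu_z=\rho\pi_z$ on this group, with $\sum_z\pi_z=1$. Then the group
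contributes at most the expected sum of $\ln(1/\pi_z)$ over its events.
\end{lemma}

\begin{proof}
Conditioning on the past of $Z$ gives
$\E\varphi(\lambda_z^R,\mu_z)=\E\varphi(\lambda_z^R,\hat\lambda_z)
+\E\varphi(\hat\lambda_z,\mu_z)$. Convexity in the first argument gives
$\E\varphi(\lambda_z^R,\mu_z)\le\E\varphi(\lambda_z,\mu_z)$. These two facts
prove the inequality. For the last assertion, $\lambda_z\le\rho$ implies
\[
 \sum_z\varphi(\lambda_z,\rho\pi_z)
 =\sum_z\lambda_z\ln\frac{\lambda_z}{\rho\pi_z}
 \le\sum_z\lambda_z\ln\frac1{\pi_z}. \qedhere
\]
\end{proof}

In Section~\ref{sec-design}, a mark consists of the kind of event and the
answers that follow it. For a given network and $W$, the number of questions
after one event is bounded, so there are finitely many marks. The probability
$\pi_z$ is the product of the reference probabilities of the answers. On
$[0,T]$, all intensities are bounded by an affine function of $\|X\|_\infty$,
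which gives the required integrability.

\subsubsection*{Fano's inequality}

Let $u_1,\ldots,u_N$ be independent fair bits determined by $R$. Suppose that
they can be estimated from $Z$ with average error probability $p$. Applying
Fano's inequality to each bit, and using the concavity of $h$, gives
\begin{equation}\label{eq-fano}
 I(R;Z)\ge N(1-h(p))\quad\mbox{bits}.
\end{equation}

\end{document}
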